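# The optimal approximation ratio for non-monotone DR-submodular maximization with strongly convex functional constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the curvature of convex functional constraints affects the approximability of non-monotone DR-submodular maximization on the unit cube. For smooth, strongly convex constraints, the optimal approximation ratio is

$$\gamma(\kappa,\theta)=\min\Big\{\frac12,\ \big(\theta+\sqrt{\theta^2+\kappa}\big)^{-2}\Big\}.$$

Here $\kappa$ is the condition number of the constraints, and $\theta$ compares their gradients with their Slater margin. The ratio does not involve the dimension or the smallest $\ell_\infty$-norm of a feasible point. In particular, every intersection of Euclidean balls centered in the cube admits the ratio $1/2$, which is optimal even without constraints. For objectives and constraints given as expectations, we construct a stochastic approximation algorithm that attains $\gamma(\kappa,\theta)$ with error and constraint violation $\tilde O(I^{-1/2})$ from $I$ samples. Any larger ratio requires exponentially many queries, even with one known quadratic constraint. The main tool is a sharp inequality that bounds the mean of a DR-submodular function under an arbitrary distribution through the second moments of its marginals.

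**Keywords:** DR-submodular maximization, Functional constraints, Strong convexity, Stochastic approximation, Optimal approximation ratio

## 1 Introduction

Many constraints in decision making limit the departure from a reference decision. A portfolio manager bounds the tracking error against a benchmark, a producer bounds a quadratic production cost, and a planner revises an allocation within a trust region. Such constraints are strongly convex, and they are often known only through samples. Their feasible sets are usually not down-closed, and they may contain no point whose coordinates all stay away from one. For non-monotone objectives with diminishing returns, this is where the existing approximation guarantees vanish.

We consider the problem

$$\begin{aligned}\max_{x\in X}\quad &f_0(x)\\ \text{s. t.}\quad &f_i(x)\le 0,\quad i\in[m],\end{aligned}\tag{1.1}$$

where $X=[0,1]^n$, the objective $f_0$ is nonnegative and DR-submodular, and $f_i(x)=\mathbb E_\xi[F_i(x,\xi)]$ is convex. Ju, Wang and Xu [11] study this model over a general simple set $X$. For non-monotone objectives their ratio is $(1-h)/4$, where $h=\min_{x\in X}\|x\|_\infty$ is assumed to be attained at a feasible point.

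This ratio takes no account of the shape of the constraints. It equals $1/4$ for the positive definite production cost in the first experiment of [11], just as for linear constraints. For a ball of radius $r$ around a vertex with $n/2$ ones, it is at most $r/\sqrt{8n}$, even if the ball is absorbed into $X$. We therefore ask: *does the curvature of the functional constraints improve the approximation ratio, and by exactly how much?*

### 1.1 Related Work

**DR-submodular maximization**

Without constraints the optimal ratio is $1/2$, both for set functions [5, 9] and on the cube [4, 15]. Over a general convex set with smallest $\ell_\infty$-norm $h$, the ratio $(1-h)/4$ is attainable [8, 14] and optimal [14]. The hardness result builds on the symmetry gap of Vondrák [19].

For down-closed sets, Aggarwal and Lu [2] obtain $4/9$ and prove an upper bound of about $0.4704$. They reach $1/2$ if the down-closed set contains the center of the cube, or if the objective is quadratic. Aggarwal and Du [1] improve $4/9$ to $2\sqrt3-3$, and Chen et al. [7] characterize the optimal constant. For general objectives, these results give less than $0.471$ on a small ball centered at the origin. They give no dimension-free ratio on a ball centered at an arbitrary vertex.

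**Comparison inequalities**

Correlation gap inequalities for non-monotone functions [6, 18] compare a distribution with a point built from its first moments. Pedramfar and Aggarwal [16] reduce approximation to online linear optimization through comparisons that are linear in the comparator.

The closest precursor of our comparison is that of [2]. It joins $\mathbf 0$ and $\mathbf 1$ to a prescribed point by two paths, as in the double greedy analysis of [5]. It uses nonnegativity to pay for increasing weights, and it estimates the resulting linear term from one partial derivative. These ideas also appear in our proof. The new ingredients are a comparison governed by second moments and the nonlinear paths that make it sharp.

**Constrained stochastic optimization**

The augmented Lagrangian method of [11] is designed for nonsmooth convex constraints, with errors of order $I^{-1/3}$. Our assumptions on the constraints are stronger. We switch between objective steps and constraint steps as in Polyak [17] and Lan and Zhou [13], and we use exponentiated gradient updates [12]. Our iterates are tuples of one-dimensional distributions, a lifting that Bach [3] uses for submodular minimization.

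### 1.2 Our contributions

We first prove a second-moment inequality. Let $R\ge2$, let $Y$ be any random vector in $X$, and let $x\in X$. Then

$$\mathbb E Y_j^2\le Rx_j^2\ \text{ and }\ \mathbb E(1-Y_j)^2\le R(1-x_j)^2\ \text{ for all }j\quad\Longrightarrow\quad \mathbb E f_0(Y)\le Rf_0(x).\tag{1.2}$$

The coordinates of $Y$ may be arbitrarily correlated. The admissible points $x$ form a box, and we show that curvature forces this box to meet the feasible set.

A linearized form of (1.2) yields an algorithm with ratio $\gamma(\kappa,\theta)$ for any number of constraints (Theorem 4.3). We prove that this ratio is optimal for every pair $(\kappa,\theta)$ (Theorem 5.2). The following optimal ratios are derived in Section 6.

| Constraints | Optimal ratio |
|---|---|
| Any number of Euclidean balls centered in $X$ | $1/2$ |
| Ellipsoids of condition number at most $\kappa$ with a common center in $X$ | $\min\{1/2,\,1/\kappa\}$ |
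| A ball of radius $r$ with center at distance $\varrho<r$ from $X$ | $\min\{1/2,\,(r-\varrho)/(r+\varrho)\}$ |
| An $\ell_p$-ball centered in $X$ | $1/2$ if $p\ge2$; no positive constant if $1\le p<2$ |

### 1.3 Notations, assumptions and organization

Vector inequalities are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. We write $\|x\|_D^2=x^TDx$ and $[a]_+=\max\{a,0\}$. The oscillation $\operatorname{osc}(G)$ of a function $G$ is $\max G-\min G$. We assume that (1.1) is feasible and denote an optimal solution by $x^*$. Oracles may be queried throughout $X$.

**Assumption 1.1.** *The function $f_0:X\to\mathbb R_+$ is continuously differentiable and DR-submodular, that is, $\nabla f_0(x)\ge\nabla f_0(y)$ whenever $x\le y$. Its stochastic gradient satisfies $\mathbb E\nu_0(x,\xi)=\nabla f_0(x)$ and $\mathbb E\|\nu_0(x,\xi)\|^2\le M^2$.*

**Assumption 1.2.** *For almost every $\xi$ and all $i\in[m]$, the function $F_i(\cdot,\xi)$ is convex on $X$, has an $M$-Lipschitz gradient, and satisfies $|F_i|\le M$ and $\|\nabla F_i\|\le M$.*

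**Assumption 1.3.** *There are known positive definite diagonal matrices $D_i$ and a constant $\kappa\ge1$ such that, for all $x,y\in X$ and $i\in[m]$,*

$$\tfrac12\|y-x\|_{D_i}^2\le f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\le\tfrac\kappa2\|y-x\|_{D_i}^2 .$$

**Assumption 1.4.** *There is $\theta\ge0$ with the following property. For any probability vector $\lambda\in\mathbb R^m$, put $\phi=\sum_i\lambda_if_i$ and $D=\sum_i\lambda_iD_i$, and let $z$ minimize $\phi$ on $X$. Then*

$$\|\nabla\phi(z)\|_{D^{-1}}^2\le-2\theta^2\phi(z).$$

**Remark 1.1.** Assumption 1.4 follows from Slater's condition. Indeed, if $D_i\succeq\mu \mathrm I$ and $f_i(\hat x)\le-b_0<0$ for some $\hat x\in X$ and all $i$, it holds with $\theta=M/\sqrt{2\mu b_0}$. It holds with $\theta=0$ if every $\phi$ has a stationary point in $X$.

Under Assumption 1.1, $f_0$ is concave along nonnegative directions. Hence

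$$f_0(y)\le f_0(x)+\langle\nabla f_0(x),y-x\rangle\quad\text{if }y\ge x\text{ or }y\le x,\tag{1.3}$$

and Jensen's inequality, applied to one coordinate at a time, gives

$$\mathbb E f_0(V)\le f_0(\mathbb EV)\quad\text{if }V\in X\text{ has independent coordinates}.\tag{1.4}$$

We also use two inequalities of Hoeffding [10] for random variables with values in an interval of length $L$. The first is $\log\mathbb Ee^Z\le\mathbb EZ+L^2/8$. The second concerns the average of $K$ draws, taken independently or without replacement. This average deviates from its mean by $t$ or more with probability at most $2e^{-2Kt^2/L^2}$.

Section 2 describes the algorithm, and Section 3 states the auxiliary lemmas. Section 4 contains the approximation analysis, and Section 5 the matching hardness result. Section 6 works out examples, and Section 7 concludes.

## 2 Algorithm framework

Fix $R>2$ and the grid $S=\{0,1/N,\dots,1\}$. The algorithm maintains a *state* $\pi=(\pi_1,\dots,\pi_n)$, where each $\pi_j$ is a distribution on $S$ with full support. We let $Y$ denote any random vector with these marginals, and put $\bar y=\mathbb EY$. Define

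$$A_j=\sqrt{\mathbb EY_j^2},\qquad B_j=\sqrt{\mathbb E(1-Y_j)^2},\qquad \mathcal B(\pi)=\prod_{j=1}^n\Big[\frac{A_j}{\sqrt R},\,1-\frac{B_j}{\sqrt R}\Big].\tag{2.1}$$

This box is nonempty because $A_j+B_j\le\sqrt{2(A_j^2+B_j^2)}\le\sqrt2$. The constraints are transferred to states by

$$h_i(\pi)=f_i(\bar y)+\tfrac12\mathbb E\|Y-\bar y\|_{D_i}^2 .\tag{2.2}$$

We write $\hat f_i$ for the average of $F_i(\cdot,\xi)$ over $K$ independent samples, and $\hat h_i$ for (2.2) with $\hat f_i$ in place of $f_i$. Given functions $G_j:S\to\mathbb R$, the state is updated by

$$\pi_j(y)\leftarrow\frac{\pi_j(y)e^{\eta G_j(y)}}{\mathbb Ee^{\eta G_j(Y_j)}},\qquad y\in S,\ j\in[n].\tag{2.3}$$

It remains to specify where the objective is queried. Put $\bar c=(R-1)/2$ and let $v$ be a vertex of $\mathcal B(\pi)$. We construct paths $l,u:[0,\bar c]\to X$ that start at $\mathbf 0$ and $\mathbf 1$ and meet at $v$.

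Suppose first that $v_j=A_j/\sqrt R$, and write $q(s)=\mathbb P(Y_j>s)$. For $a\in[0,v_j]$, define $C(a)$, $U(a)\in[v_j,1]$ and $\tau(a)$ by

$$C(a)=\bar c\,v_j+\int_a^{v_j}(1-q(s))\,ds,\qquad \int_{v_j}^{U(a)}s\,q(s)\,ds=\int_a^{v_j}C(s)\,ds,\qquad \tau(a)=\frac{C(a)}{U(a)}.\tag{2.4}$$

For $c\le\tau(0)$ set $(l_j(c),u_j(c))=(0,1)$. For larger $c$ set

$$l_j(c)=\tau^{-1}(c),\qquad u_j(c)=U(l_j(c)).$$

If instead $v_j=1-B_j/\sqrt R$, apply this construction to $1-Y_j$ to obtain $(\tilde l,\tilde u)$, and set $(l_j,u_j)=(1-\tilde u,1-\tilde l)$.

Lemma 3.1 shows that these paths are well defined. For $s\in(0,1)\setminus\{v_j\}$, the query point is

$$w_j(s)=\begin{cases}l(c)\ \text{ with } u_j(c)=s,& s>v_j,\\ u(c)\ \text{ with } l_j(c)=s,& s<v_j.\end{cases}\tag{2.5}$$

The function $C$ is piecewise linear and $U^2$ is piecewise quadratic, each with $O(N)$ pieces. Computing $w_j(s)$ therefore only requires solving scalar quadratic equations.

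**Algorithm 1**

**Input:** $R>2$, $\epsilon,\eta>0$, and positive integers $N,K,T$.

**Output:** $x_{\rm out}$, chosen uniformly from $x^1,\dots,x^T$.

1. Draw $K$ samples to form $\hat f_1,\dots,\hat f_m$. Let every $\pi_j$ be uniform on $S$.
2. For $t=1,\dots,T$:
   - **Constraint steps.** While some $i$ has $\hat h_i(\pi)>4\epsilon$, apply (2.3) with $G_j(y)=-\partial_j\hat f_i(\bar y)\,y-\tfrac12(D_i)_{jj}(y-\bar y_j)^2$ for all $j$.
   - **Primal point.** Compute $x^t\in\mathcal B(\pi)$ that minimizes the convex function $\max_i\hat f_i$ over $\mathcal B(\pi)$ to accuracy $\epsilon$.
   - **Objective step.** Draw a vertex $v$ of $\mathcal B(\pi)$ with independent coordinates and mean $x^t$. Independently draw $j\in[n]$ and $s\in(0,1)$ uniformly, and draw a fresh sample $\xi$. Apply (2.3) with $G_j(y)=n\,[\nu_0(w_j(s),\xi)]_j\,\mathbb 1\{y>s\}$ and $G_{j'}=0$ for $j'\ne j$.

The algorithm uses $I=K+T$ samples. The first $K$ are stored and reused.

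## 3 Auxiliary lemmas

This section collects three properties of the framework. Their proofs are given in Appendix A. The first lemma describes the paths.

**Lemma 3.1.** *For every state $\pi$ and every vertex $v$ of $\mathcal B(\pi)$, the paths $l$ and $u$ are well defined and Lipschitz. Each coordinate is constant on an initial interval and strictly monotone afterwards. Moreover, $l(0)=\mathbf 0$, $u(0)=\mathbf 1$ and $l(\bar c)=u(\bar c)=v$. For almost every $c$, the quantities*

$$\zeta_j=c\,l_j'+\mathbb P(Y_j>u_j)\,u_j',\qquad \zeta_j^*=-c\,u_j'-\mathbb P(Y_j<l_j)\,l_j'$$

*satisfy*

$$0\le \zeta_j\le1-l_j,\qquad 0\le \zeta_j^*\le u_j.\tag{3.1}$$

The next lemma is the only step of the approximation analysis that involves $\kappa$ and $\theta$.

**Lemma 3.2.** *Suppose that Assumptions 1.3 and 1.4 hold and that $R\ge(\theta+\sqrt{\theta^2+\kappa})^2$. Let $\epsilon'\ge0$. If $h_i(\pi)\le\epsilon'$ for all $i\in[m]$, then some $x\in\mathcal B(\pi)$ satisfies $f_i(x)\le\epsilon'$ for all $i\in[m]$.*

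The last lemma controls the sampled constraints.

**Lemma 3.3.** *Suppose that Assumption 1.2 holds, let $\delta\in(0,1)$, and set*

$$K=\Big\lceil \frac{8n^2M^2}{\epsilon^2}\Big(n\log\Big\lceil \frac{2n^{3/2}M}{\epsilon}\Big\rceil+\log\frac{2m(n+1)}{\delta}\Big)\Big\rceil .$$

*With probability at least $1-\delta$, for all $x\in X$ and $i\in[m]$,*

$$|\hat f_i(x)-f_i(x)|\le\epsilon,\qquad\|\nabla\hat f_i(x)-\nabla f_i(x)\|_1\le\epsilon.\tag{3.2}$$

## 4 Approximation analysis

We begin with the comparison that justifies the objective step.

**Theorem 4.1.** *Suppose that Assumption 1.1 holds. For every state $\pi$, every vertex $v$ of $\mathcal B(\pi)$ and every $o\in X$,*

$$f_0(o)-Rf_0(v)\le\sum_{j=1}^n\int_0^1\partial_jf_0(w_j(s))\big(\mathbb 1\{o_j>s\}-\mathbb P(Y_j>s)\big)\,ds.\tag{4.1}$$

*Proof.* Define the separable function

$$\Lambda(o)=\sum_j\int_{v_j}^{o_j}\partial_jf_0(w_j(s))\,ds .$$

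The right-hand side of (4.1) equals $\Lambda(o)-\mathbb E\Lambda(Y)$. Substituting $s=u_j(c)$ above $v_j$ and $s=l_j(c)$ below $v_j$, we obtain from (2.5) that

$$\Lambda(o)=-\int_0^{\bar c}\sum_j\Big(\mathbb 1\{o_j>u_j\}\,u_j'\,\partial_jf_0(l)+\mathbb 1\{o_j<l_j\}\,l_j'\,\partial_jf_0(u)\Big)dc.\tag{4.2}$$

Let $\omega(c)$ be the projection of $o$ onto the box $[l(c),u(c)]$. This Lipschitz path runs from $o$ to $v$, and almost everywhere

$$\omega_j'=\mathbb 1\{o_j>u_j\}\,u_j'+\mathbb 1\{o_j<l_j\}\,l_j'.$$

DR-submodularity gives $\nabla f_0(u)\le\nabla f_0(\omega)\le\nabla f_0(l)$. Since $u_j'\le0\le l_j'$, it follows that

$$f_0(o)-f_0(v)=-\int_0^{\bar c}\langle\nabla f_0(\omega),\omega'\rangle\,dc\le\Lambda(o).\tag{4.3}$$

We next bound $\mathbb E\Lambda(Y)$. By (3.1), the points $l+\zeta\ge l$ and $u-\zeta^*\le u$ lie in $X$. Thus (1.3) and nonnegativity give

$$f_0(l)+\langle\nabla f_0(l),\zeta\rangle\ge f_0(l+\zeta)\ge0,\qquad f_0(u)-\langle\nabla f_0(u),\zeta^*\rangle\ge f_0(u-\zeta^*)\ge0.$$

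By the definitions of $\zeta$ and $\zeta^*$, these inequalities read

$$\begin{aligned}\frac d{dc}\big[c\,f_0(l)\big]&\ge-\sum_j\mathbb P(Y_j>u_j)\,u_j'\,\partial_jf_0(l),\\ \frac d{dc}\big[c\,f_0(u)\big]&\ge-\sum_j\mathbb P(Y_j<l_j)\,l_j'\,\partial_jf_0(u).\end{aligned}$$

We add them, integrate over $[0,\bar c]$, and compare with (4.2). The result is

$$\mathbb E\Lambda(Y)\le2\bar c\,f_0(v)=(R-1)f_0(v).$$

Together with (4.3), this proves (4.1). □

**Corollary 4.2.** *Implication (1.2) holds for every nonnegative, continuously differentiable DR-submodular function, every $R\ge2$, and every random vector $Y$ in $X$.*

*Proof.* Suppose first that $R>2$ and that the marginals of $Y$ form a state. Substitute $o=Y$ in (4.1) and take expectations. The right-hand side vanishes, so $\mathbb Ef_0(Y)\le Rf_0(v)$ at every vertex $v$ of the box (2.1).

For general $Y$ and $R\ge2$, round $Y$ to $S^n$, replace it by a uniform grid point with probability $1/N$, and use $R+1/N$. As $N\to\infty$, both the mean of $f_0$ and the vertices of the box converge. The inequality therefore holds at the vertices in general. Every point of the box is the mean of a random vertex with independent coordinates, so (1.4) completes the proof. □

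The factor $R$ in (1.2) is sharp. Equality holds for $f_0(x)=x_1(1-x_2)$ with $Y_2=1-Y_1$ and $x_1=1-x_2=A_1/\sqrt R$. Taking $R=4$ and $x=\frac12\mathbf 1$ recovers the $1/4$ guarantee for a uniformly random set [9].

We now state the guarantee for Algorithm 1.

**Theorem 4.3.** *Suppose that Assumptions 1.1–1.4 hold, that $R>2$, and that $R\ge(\theta+\sqrt{\theta^2+\kappa})^2$. Choose $K$ as in Lemma 3.3, and set*

$$N=\Big\lceil\frac{\sqrt nM}{\epsilon}\Big\rceil,\qquad\eta=\frac{\epsilon}{n^2M^2},\qquad T=\Big\lceil\frac{2n\log(N+1)}{\eta\epsilon}\Big\rceil .$$

*Condition on any constraint samples that satisfy (3.2), an event of probability at least $1-\delta$. Then Algorithm 1 makes at most $T(1+2nM/\epsilon)$ constraint steps in expectation, and*

$$\mathbb E f_0(x_{\rm out})\ge\frac1Rf_0(x^*)-\epsilon,\qquad \max_{i\in[m]}f_i(x_{\rm out})\le8\epsilon\quad\text{almost surely}.$$

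*Proof.* Let $o\in S^n$ be a grid point nearest to $x^*$. The functions $f_0,\dots,f_m$ are $M$-Lipschitz, so $f_0(o)\ge f_0(x^*)-\epsilon$ and $f_i(o)\le\epsilon$ for $i\in[m]$. Consider the potential

$$\Psi=-\sum_j\log\pi_j(o_j)\ge0.$$

Its initial value is $n\log(N+1)\le\eta\epsilon T/2$. An update (2.3) changes it by $\sum_j(\log\mathbb Ee^{\eta G_j(Y_j)}-\eta G_j(o_j))$. This change is at most $\eta\sum_j\operatorname{osc}(G_j)$. By Hoeffding's first inequality, it is also at most

$$-\eta\Delta+\frac{\eta^2}8\sum_j\operatorname{osc}(G_j)^2,\qquad\text{where }\Delta=\sum_j\big(G_j(o_j)-\mathbb EG_j(Y_j)\big).\tag{4.4}$$

*Constraint steps.* By (3.2) and the lower bound in Assumption 1.3,

$$\begin{aligned}\Delta&=-\langle\nabla\hat f_i(\bar y),o-\bar y\rangle-\tfrac12\|o-\bar y\|_{D_i}^2+\tfrac12\mathbb E\|Y-\bar y\|_{D_i}^2\\ &\ge h_i(\pi)-f_i(o)-\epsilon\ \ge\ \hat h_i(\pi)-3\epsilon\ >\ \epsilon .\end{aligned}$$

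Since $\nabla f_i$ is $M$-Lipschitz, we have $(D_i)_{jj}\le M$, and hence $\operatorname{osc}(G_j)\le2M$. By (4.4), each constraint step decreases $\Psi$ by at least $\eta\epsilon/2$. An objective step increases $\Psi$ by at most $\eta nM$ in expectation. As $\Psi\ge0$, every inner loop terminates, and the stated bound on the number of constraint steps follows.

*Feasibility.* When an inner loop ends, $h_i(\pi)\le5\epsilon$ for all $i$. By Lemma 3.2, the box contains a point at which $\max_if_i\le5\epsilon$, and hence $\max_i\hat f_i\le6\epsilon$. Consequently $\max_i\hat f_i(x^t)\le7\epsilon$ and $\max_if_i(x^t)\le8\epsilon$.

*Objective steps.* Given the past and the vertex $v$, the expectation of $\Delta$ is the right-hand side of (4.1). We average over $v$ and apply (1.4) to get

$$\mathbb E[\Delta\mid\text{past}]\ge f_0(o)-Rf_0(x^t).$$

The second term of (4.4) has expectation at most $\eta^2n^2M^2/8=\eta\epsilon/8$. Summing over all steps gives

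$$0\le\frac{\eta\epsilon T}2-\eta\sum_{t=1}^T\big(f_0(o)-R\,\mathbb Ef_0(x^t)\big)+\frac{\eta\epsilon T}8 .$$

Therefore $R\,\mathbb Ef_0(x_{\rm out})\ge f_0(o)-\epsilon\ge f_0(x^*)-2\epsilon$. Dividing by $R>2$ finishes the proof. □

Taking $R=\max\{1/\gamma(\kappa,\theta),\,2+\epsilon\}$ gives $1/R\ge\gamma(\kappa,\theta)-\epsilon/4$. Since $I=K+T=\tilde O(n^3M^2\epsilon^{-2})$, we obtain the following rates.

**Corollary 4.4.** *Under Assumptions 1.1–1.4, with probability at least $1-\delta$ over the constraint samples,*

$$\gamma(\kappa,\theta)f_0(x^*)-\mathbb Ef_0(x_{\rm out})\le\tilde O(I^{-1/2}),\qquad\max_{i\in[m]}[f_i(x_{\rm out})]_+\le\tilde O(I^{-1/2}).$$

*Here $\tilde O$ hides the factor $n^{3/2}M(1+f_0(x^*))$ and logarithms.*

**Remark 4.1.** If a Slater point $\hat x$ with margin $b_0$ is known, the output can be made exactly feasible. It suffices to mix it with $\hat x$, giving $\hat x$ the weight $8\epsilon/(8\epsilon+b_0)$. The objective loses at most $8\epsilon M\sqrt n/b_0$.

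## 5 Optimality of the ratio

We use the symmetry gap method of Vondrák [19] with its two standard objectives:

$$\text{(I)}\ \ \Phi(y)=y_1(1-y_2)+y_2(1-y_1),\qquad\qquad\text{(II)}\ \ \Phi(y)=\sum_{j=1}^ky_j(1-y_{k+j}).$$

In (I) there are $J=2$ variables, which form one block of size $k=2$. In (II) there are $J=2k$ variables, which form two consecutive blocks of size $k$. Let $\Pi$ replace each variable by the average of its block.

Put $n=Jd$ and divide the $n$ coordinates into corresponding public blocks of size $kd$. Split each block uniformly at random into $k$ labeled groups of size $d$. These groups are hidden from the algorithm. Let $y(x)\in[0,1]^J$ be the vector of group averages of $x$. Then $\Pi y(x)$ does not depend on the hidden groups.

The following lemma adapts the smoothing argument of [19]. A version with gradient queries also appears in [2]. We include a proof in Appendix B.

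**Lemma 5.1.** *For either objective $\Phi$ and any $\epsilon>0$, there are $c_0>0$ and a smooth, nonnegative, DR-submodular function $\hat\Phi$ with $|\hat\Phi-\Phi|\le\epsilon$ such that the following holds for all large $d$. If an algorithm makes at most $e^{c_0n}$ exact value and gradient queries to $f_0(x)=\hat\Phi(y(x))$, then with probability at least $1-e^{-c_0n}$ its output satisfies*

$$f_0(x_{\rm out})\le\Phi(\Pi y(x_{\rm out}))+\epsilon .$$

The function $f_0$ is DR-submodular because $x\mapsto y(x)$ is linear with nonnegative coefficients. We now choose a constraint that matches Lemma 3.2.

**Theorem 5.2.** *Fix $\kappa\ge1$, $\theta\ge0$ and $\epsilon\in(0,1)$. There are constants $c_0,M>0$ and, for infinitely many $n$, a convex quadratic constraint $f_1$ satisfying Assumptions 1.2–1.4 and Slater's condition, with the following property. For every randomized algorithm that knows $f_1$ and makes at most $e^{c_0n}$ exact value and gradient queries, some smooth objective satisfying Assumption 1.1 has*

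$$f_0(x^*)\ge1-\epsilon,\qquad\mathbb Ef_0(x_{\rm out})\le\gamma(\kappa,\theta)+\epsilon+\mathbb E[f_1(x_{\rm out})]_+ .$$

*Proof.* Write $\gamma=\gamma(\kappa,\theta)$. We construct $f_1$, independently of the hidden groups, such that some feasible point $x^\circ$ has $\Phi(y(x^\circ))=1$, and

$$\Phi(\Pi y(x))\le\gamma+\epsilon/3+[f_1(x)]_+\qquad\text{for all }x\in X.\tag{5.1}$$

*Case 1: $\gamma=1/2$.* Use (I) and the inactive constraint $f_1(x)=\|x\|^2/n-2$. Let $x^\circ$ be the indicator of the first group. Inequality (5.1) holds because $\Phi(a,a)=2a(1-a)\le1/2$.

*Case 2: $\gamma<1/2$.* In this case $\kappa\gamma+2\theta\sqrt\gamma=1$. Use (II), with $k$ so large that

$$b:=1+\frac{\kappa-1}k+\frac{2\theta}{\sqrt k}\le1+\frac\epsilon3 .$$

Let $z$ equal zero on the first block and one on the second. Let $\alpha$ be the average of $x_j$ over the first block, and $\beta$ the average of $1-x_j$ over the second. Then $\Phi(\Pi y(x))=k\alpha\beta$. Define

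$$f_1(x)=\frac{\|x-z\|^2}{2d}+\frac{(\kappa-1)k}2(\alpha^2+\beta^2)+\theta\sqrt k\,(\alpha+\beta)-b .$$

The Hessian of $f_1$ is $(\mathrm I+(\kappa-1)P)/d$, where $P$ is the orthogonal projection onto the vectors that are constant on blocks. Hence Assumption 1.3 holds with $D_1=\mathrm I/d$. The minimizer of $f_1$ on $X$ is $z$, and

$$f_1(z)=-b\le-1,\qquad\|\nabla f_1(z)\|^2_{D_1^{-1}}=2\theta^2.$$

So Assumption 1.4 and Slater's condition hold as well.

Obtain $x^\circ$ from $z$ by flipping the coordinates in groups $1$ and $k+1$. At this point $\|x^\circ-z\|^2=2d$ and $\alpha=\beta=1/k$. Thus $f_1(x^\circ)=0$ and $\Phi(y(x^\circ))=1$.

For arbitrary $x\in X$, put $g=k\alpha\beta$. We have $\|x-z\|^2\ge kd(\alpha^2+\beta^2)$, so the arithmetic-geometric mean inequality gives

$$f_1(x)+b\ge\kappa g+2\theta\sqrt g .$$

If $g\ge\gamma$, the right-hand side is at least $1+(g-\gamma)$. This proves (5.1).

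In both cases, apply Lemma 5.1 with accuracy $\epsilon/3$. Then $f_0(x^*)\ge1-\epsilon/3$ for every choice of groups. Since $f_0\le k+1$, the exceptional event contributes at most $\epsilon/3$ to the expected value for large $n$. By (5.1), the mean of $f_0(x_{\rm out})-[f_1(x_{\rm out})]_+$ over the groups and the algorithm's randomness is at most $\gamma+\epsilon$. The same bound therefore holds for some fixed choice of groups. Finally, the values, gradients and Hessians of $f_0$ and $f_1$ are bounded in norm independently of $d$, which provides $M$. □

Thus the ratio in Corollary 4.4 cannot be improved by an algorithm whose additive error and constraint violation tend to zero with polynomially many queries.

## 6 Illustrative examples

### 6.1 Production cost and tracking error

Let $F_i(x,\xi)=(x-z)^TP_i(\xi)(x-z)-b_i$, where $z\in X$, $b_i\ge0$, and the matrices $P_i(\xi)$ are bounded and positive semidefinite. Suppose that every $\mathbb EP_i(\xi)$ has condition number at most $\kappa$, possibly after a diagonal scaling. All gradients vanish at $z$, so $\theta=0$ and the optimal ratio is $\min\{1/2,1/\kappa\}$.

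The production cost constraint of [11, Section 6.1] is the case $m=1$ and $z=\mathbf 0$. For this constraint our guarantee exceeds $1/4$ when $\kappa<4$, and equals $1/2$ when $\kappa\le2$. Only the mean matrix needs to be well conditioned.

### 6.2 Euclidean balls

Let $f_i(x)=\frac12(\|x-z^i\|^2-r_i^2)$, so that $\kappa=1$. If all centers lie in $X$, then $\sum_i\lambda_if_i$ is stationary at $\sum_i\lambda_iz^i\in X$. Hence $\theta=0$ and the ratio is $1/2$, however thin the intersection is.

Now take one ball of radius $r$ whose center is at distance $\varrho<r$ from $X$. At the minimizer $z$ of $f_1$ on $X$, we have $\|\nabla f_1(z)\|=\varrho$ and $-2f_1(z)=r^2-\varrho^2$. Therefore

$$\theta=\frac{\varrho}{\sqrt{r^2-\varrho^2}},\qquad\gamma(1,\theta)=\min\Big\{\frac12,\frac{r-\varrho}{r+\varrho}\Big\}.$$

For $\kappa=1$ the constraints in Theorem 5.2 are balls. This ratio is therefore optimal for each upper bound on $\varrho/r$. In particular, the unconstrained ratio $1/2$ persists exactly up to $\varrho=r/3$.

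### 6.3 A threshold for $\ell_p$-balls

**Proposition 6.1.** *Consider one known constraint $\|x-z\|_p\le r$ with $z\in X$. For fixed $p\in[2,\infty)$, the optimal ratio is $1/2$. For fixed $p\in[1,2)$, no positive constant ratio is attainable with subexponentially many queries.*

*Proof.* Let $p\ge2$ and $f_1(x)=\|x-z\|_p^p-r^p$. Choose $M\ge1$ so that Assumptions 1.1 and 1.2 hold. Run Algorithm 1 with any $R>2$, with $\hat f_1=f_1$ and $\hat h_1(\pi)=\mathbb Ef_1(Y)$, and with $G_j(y)=-|y-z_j|^p$ in the constraint steps. Such a step has $\Delta=\hat h_1(\pi)-f_1(o)>\epsilon$ and $\operatorname{osc}(G_j)\le1$.

By (A.1) in Appendix A and Jensen's inequality, $\mathcal B(\pi)$ contains a point $x$ with

$$|x_j-z_j|^p\le\big(\mathbb E(Y_j-z_j)^2\big)^{p/2}\le\mathbb E|Y_j-z_j|^p\qquad\text{for all }j.$$

Thus $f_1(x)\le\hat h_1(\pi)$, which replaces Lemma 3.2. The rest of the proof of Theorem 4.3 is unchanged. Optimality follows from Case 1 of Theorem 5.2, using an $\ell_p$-ball that contains $X$.

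For $p<2$, use (II) with the points $z$ and $x^\circ$ of Case 2, and take $r^p=2d$. Then $x^\circ$ is feasible. Every feasible $x$ satisfies

$$2d\ge kd(\alpha^p+\beta^p)\ge2kd(\alpha\beta)^{p/2},$$

so $\Phi(\Pi y(x))=k\alpha\beta\le k^{1-2/p}$. This bound tends to zero as $k\to\infty$, and Lemma 5.1 gives the claim. □

## 7 Conclusion

For non-monotone DR-submodular maximization on the cube with smooth, strongly convex functional constraints, the optimal ratio in terms of $\kappa$ and $\theta$ is $\min\{1/2,(\theta+\sqrt{\theta^2+\kappa})^{-2}\}$. It is attained from samples with error and violation $\tilde O(I^{-1/2})$, by means of the second-moment inequality (1.2). Our hard instances for ratios below $1/2$ are centered at or near a vertex with both zero and one coordinates. When the center is the origin, the ratio $1/4$ is available for every $\kappa$, and we leave open the exact ratio for $\kappa>2$ in that subclass.

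## References

[1] V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. *arXiv:2610.21072*, 2026.

[2] V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. *arXiv:2610.00545*, 2026.

[3] F. Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 175:419–459, 2019.

[4] Y. Bian, J. M. Buhmann, and A. Krause. Optimal continuous DR-submodular maximization and applications to provable mean field inference. In *ICML*, 2019.

[5] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM Journal on Computing*, 44(5):1384–1402, 2015.

[6] C. Chekuri and V. Livanos. On submodular prophet inequalities and correlation gap. *arXiv:2107.03662*, 2021.

[7] S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. *arXiv:2612.50790*.

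[8] D. Du, Z. Liu, C. Wu, D. Xu, and Y. Zhou. An improved approximation algorithm for maximizing a DR-submodular function over a convex set. *arXiv:2203.14740*, 2022.

[9] U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4):1133–1153, 2011.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[11] J. Ju, X. Wang, and D. Xu. Stochastic approximation algorithms for DR-submodular maximization with convex functional constraints. Preprint, July 2024.

[12] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1):1–63, 1997.

[13] G. Lan and Z. Zhou. Algorithms for stochastic optimization with function or expectation constraints. *Computational Optimization and Applications*, 76(2):461–498, 2020.

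[14] L. Mualem and M. Feldman. Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. In *AISTATS*, 2023.

[15] R. Niazadeh, T. Roughgarden, and J. R. Wang. Optimal algorithms for continuous non-monotone submodular and DR-submodular maximization. *Journal of Machine Learning Research*, 21, 2020.

[16] M. Pedramfar and V. Aggarwal. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. In *NeurIPS*, 2024.

[17] B. T. Polyak. A general method for solving extremum problems. *Soviet Mathematics Doklady*, 8:593–597, 1967.

[18] A. Rubinstein and S. Singla. Combinatorial prophet inequalities. In *SODA*, 2017.

[19] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1):265–304, 2013.

## A Proofs of auxiliary lemmas in Section 3

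### A.1 Proof of Lemma 3.1

We drop the index $j$. The reflection $(Y,l,u)\mapsto(1-Y,1-u,1-l)$ interchanges the two conditions in (3.1). It therefore suffices to treat $v=A/\sqrt R$.

Full support gives $0<v<1$ and $q\ge\mathbb P(Y=1)>0$ on $[0,1)$. Since $(\bar c+\frac12)v^2=A^2/2=\int_0^1sq(s)\,ds$, we have

$$\int_0^vC(a)\,da=\bar c\,v^2+\int_0^vs(1-q(s))\,ds=\int_v^1s\,q(s)\,ds .$$

Hence (2.4) defines a Lipschitz function $U$ that decreases strictly from $U(0)=1$ to $U(v)=v$. Put $\vartheta=q(U(a))(1-q(a))$. Outside finitely many points,

$$U'=-\frac{C}{U\,q(U)},\qquad\tau'=\frac{C^2-\vartheta U^2}{U^3q(U)} .$$

Because $q$ is nonincreasing and $U(a)\ge a$, we have $\vartheta\le q(a)(1-q(a))\le1/4$. The monotonicity of $q$ also gives

$$\begin{aligned}C(a)^2-\bar c^2v^2&=2\int_a^vC(s)(1-q(s))\,ds\\ &\ge2(1-q(a))\int_a^vC(s)\,ds\\ &=2(1-q(a))\int_v^{U(a)}s\,q(s)\,ds\\ &\ge\vartheta\,\big(U(a)^2-v^2\big).\end{aligned}$$

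Thus $C^2-\vartheta U^2\ge(\bar c^2-\frac14)v^2$, which is positive because $R>2$. The denominator of $\tau'$ is at most one, so $\tau'$ is bounded below by a positive constant. Moreover, $\tau(0)>0$ and $\tau(v)=\bar c$. Hence $\tau$ has a strictly increasing Lipschitz inverse on $[\tau(0),\bar c]$. This proves every assertion except (3.1).

For $c<\tau(0)$ we have $\zeta=\zeta^*=0$. For $c>\tau(0)$ we have $cu=C(l)$. The formula for $U'$ then gives $q(u)u'=-cl'$ almost everywhere, so $\zeta=0$. Differentiating $cu=C(l)$ gives

$$u+cu'=-(1-q(l))\,l'.$$

Finally, $1-q(l)=\mathbb P(Y<l)$ except at the finitely many $c>\tau(0)$ with $l(c)\in S$. Therefore $\zeta^*=u$ for almost every $c>\tau(0)$, and (3.1) follows. □

### A.2 Proof of Lemma 3.2

For any $z\in X$, define $x\in\mathcal B(\pi)$ by

$$x_j=(1-z_j)\frac{A_j}{\sqrt R}+z_j\Big(1-\frac{B_j}{\sqrt R}\Big).$$

Note that $Y_j-z_j=(1-z_j)Y_j-z_j(1-Y_j)$. The reverse triangle inequality in $L^2$ therefore gives

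$$R(x_j-z_j)^2=\big((1-z_j)A_j-z_jB_j\big)^2\le\mathbb E(Y_j-z_j)^2.\tag{A.1}$$

Fix a probability vector $\lambda$, and take $\phi$, $D$ and $z$ as in Assumption 1.4. Put $b=-\phi(z)$, which is nonnegative because (1.1) is feasible. The optimality of $z$ gives $\langle\nabla\phi(z),\bar y-z\rangle\ge0$. By Assumption 1.3,

$$\begin{aligned}\epsilon'&\ge\phi(\bar y)+\tfrac12\mathbb E\|Y-\bar y\|_D^2\\ &\ge-b+\tfrac12\|\bar y-z\|_D^2+\tfrac12\mathbb E\|Y-\bar y\|_D^2\\ &=-b+\tfrac12\mathbb E\|Y-z\|_D^2 .\end{aligned}$$

By (A.1), the point $x$ associated with $z$ satisfies $\|x-z\|_D^2\le2(b+\epsilon')/R$. Assumptions 1.3 and 1.4 now yield

$$\phi(x)\le-b+\theta\sqrt{2b}\,\|x-z\|_D+\frac\kappa2\|x-z\|_D^2\le-b+(b+\epsilon')\Big(\frac{2\theta}{\sqrt R}+\frac\kappa R\Big)\le\epsilon' .$$

The last step holds because the hypothesis on $R$ is equivalent to $2\theta/\sqrt R+\kappa/R\le1$.

We have shown that $\max_\lambda\min_{x\in\mathcal B(\pi)}\sum_i\lambda_if_i(x)\le\epsilon'$. Both domains are compact and convex, and the function is continuous, convex in $x$ and linear in $\lambda$. The minimax theorem gives $\min_{x\in\mathcal B(\pi)}\max_if_i(x)\le\epsilon'$. □

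### A.3 Proof of Lemma 3.3

The $m(n+1)$ functions $F_i(\cdot,\xi)$ and $\partial_jF_i(\cdot,\xi)$ are bounded by $M$ and are $M$-Lipschitz. By dominated convergence, their means are $f_i$ and $\partial_jf_i$.

Divide $X$ into $W^n$ equal cubes, where $W=\lceil2n^{3/2}M/\epsilon\rceil$. By Hoeffding's second inequality and a union bound, all sample averages are within $\epsilon/(2n)$ of their means at all cube centers, except with probability at most

$$2m(n+1)W^n\exp\Big(-\frac{K\epsilon^2}{8n^2M^2}\Big)\le\delta .$$

Every point of $X$ is within distance $\epsilon/(4nM)$ of a center, and each error function is $2M$-Lipschitz. So each error is at most $\epsilon/n$ throughout $X$, which implies (3.2). □

## B Proof of Lemma 5.1

Write $w=y-\Pi y$. For both objectives, $\Phi(y)=\Phi(\Pi y)+\Gamma(w)$ for a quadratic form $\Gamma$. This form is $-2w_1w_2$ in (I) and $-\sum_{j\le k}w_jw_{k+j}$ in (II).

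Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $\sigma\in(0,1)$, put

$$\chi(w)=\psi\big(\sigma\log(\|w\|/\sigma)\big),\qquad\chi(\mathbf 0)=0.$$

Then $\chi=0$ for $\|w\|\le\rho:=\sigma e^{-1/\sigma}$, and $\chi=1$ for $\|w\|\ge\sigma$. Its derivatives satisfy $\|\nabla\chi\|=O(\sigma/\|w\|)$ and $\|\nabla^2\chi\|=O(\sigma/\|w\|^2)$. Define

$$\Phi_1(y)=\Phi(\Pi y)+\chi(w)\Gamma(w)=(1-\chi)\Phi(\Pi y)+\chi\Phi(y)\ge0 .$$

Let $H$ be the constant Hessian of $\Phi$. Since $\Gamma=O(\|w\|^2)$ and $\|\nabla\Gamma\|=O(\|w\|)$, the product rule gives

$$\nabla^2\Phi_1=(1-\chi)\,\Pi H\Pi+\chi H+E,$$

where the entries of $E$ are at most $C_0\sigma$ in absolute value, with $C_0$ independent of $\sigma$. The first two terms are entrywise nonpositive, because $H\le0$ and $\Pi\ge0$ entrywise. Set

$$\hat\Phi(y)=\Phi_1(y)+C_0\sigma\Big(\sum_jy_j\Big)\Big(J-\sum_jy_j\Big).$$

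The added term is nonnegative, and every entry of its Hessian equals $-2C_0\sigma$. Thus $\hat\Phi$ is smooth, nonnegative and DR-submodular. We have $|\hat\Phi-\Phi|=O(\sigma)$, which is at most $\epsilon$ for small $\sigma$. Moreover, $\hat\Phi(y)=\hat\Phi(\Pi y)$ whenever $\|y-\Pi y\|\le\rho$.

Let $\bar f(x)=\hat\Phi(\Pi y(x))$. This function does not depend on the hidden groups. Call $x$ *balanced* if $\|y(x)-\Pi y(x)\|<\rho$. The balanced points form a relatively open subset of $X$ on which $f_0=\bar f$, so the gradients also agree there. By Hoeffding's inequality for sampling without replacement, a fixed point is unbalanced with probability at most

$$2J\exp(-2d\rho^2/J)=2Je^{-4c_0n},\qquad c_0:=\frac{\rho^2}{2J^2}.$$

Fix the algorithm's random seed and run it on $\bar f$. Its queries and its output do not depend on the groups. They are therefore all balanced, except with probability at most $2J(e^{c_0n}+1)e^{-4c_0n}$, which is at most $e^{-c_0n}$ for large $d$. When they are all balanced, the run on $f_0$ coincides with the run on $\bar f$, and

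$$f_0(x_{\rm out})=\bar f(x_{\rm out})\le\Phi(\Pi y(x_{\rm out}))+\epsilon .$$

Averaging over the seed completes the proof. □
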